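\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\dst}{\rightsquigarrow}
\newcommand{\pf}{\noindent\textbf{Proof.} }
\newcommand{\epf}{\hfill$\square$\medskip}

\begin{document}

\title{Cube-Root Limit Theorems in Wasserstein Distributionally Robust Optimization, and a Universal First-Order Gain over ERM}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We find the limit distribution of the Wasserstein distributionally robust (DRO) linear classifier under the 0--1 loss, for every order $p>0$ of the transport cost and every rate at which the uncertainty size vanishes. Optimal values and optimal solutions have different critical rates, and robustness changes the random error of the solution as well as its bias. DRO can therefore reduce the leading term of the expected excess risk of empirical risk minimization, which a vanishing radius cannot do in regular problems. For every smooth nondegenerate distribution, in every dimension, one explicit uncertainty size makes the ratio of the two expected excess risks converge to $1-\frac23p\log(1/p)+O(p)$, which is below one for small $p$. The constant $\frac23$ is optimal unless the density at the decision boundary is stationary at the optimum. In that case DRO of any order improves the rate.
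\end{abstract}

\section{Introduction}

For smooth losses, the large sample behavior of data driven distributionally robust optimization (DRO) is well understood. Blanchet and Shapiro \cite{BS} derive it from one expansion: up to smaller terms, the robust objective is the empirical objective plus $\delta_n^\gamma\varrho(\theta)$, where $\delta_n$ is the uncertainty size and $\varrho$ is deterministic. When this expansion can be differentiated in $\theta$, optimal values and optimal solutions share the critical rate $\delta_n^\gamma\asymp n^{-1/2}$. At an interior optimum, robustness then only shifts the limit law of Empirical Risk Minimization (ERM); see also \cite{BMS}. A shift cannot reduce the excess risk, and Lam \cite{Lam} proved a general impossibility theorem on this basis. For Lipschitz losses, Lam and Wang \cite{LW} showed that a first-order gain requires correct side information and a perturbation that does not vanish.

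We ask what happens when the expansion holds for the objective but cannot be differentiated. Is a vanishing amount of robustness still only a bias? We answer this for the misclassification loss.

An observation is $X=(U,Z,Y)\in\R\times\mathcal Z\times\{-1,1\}$, with features $(U,Z)$ and label $Y$. Here $\mathcal Z$ is an affine subspace of $\R^m$, so a constant coordinate of $Z$ can supply an intercept. For $\theta$ in a compact set $\Theta\subset\R^m$, the margin and the loss are
\[
M(x,\theta):=y(u-\theta^Tz),\qquad l(x,\theta):=\mathbf 1\{M(x,\theta)\le0\}.
\]
Let $P_n$ be the empirical measure of an i.i.d.\ sample $X_1,\dots,X_n$ from $P_*$. Put $f(\theta):=\E_{P_*}[l(X,\theta)]$, $f_n(\theta):=\E_{P_n}[l(X,\theta)]$ and $\vartheta:=\min_\Theta f$. Fix a norm $\|\cdot\|$ and an order $p>0$. Moving a unit of mass from $(u,z,y)$ to $(u',z',y)$ costs $\|(u-u',z-z')\|^p$, and labels cannot be changed. With $D_p$ the resulting optimal transport cost, define
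\begin{equation}\label{dro}
\F_n(\theta,\delta):=\sup\{\E_P[l(X,\theta)]:D_p(P_n,P)\le\delta\}.
\end{equation}
For $p\ge1$ the ambiguity set is a $p$-Wasserstein ball. For $p<1$ it is a 1-Wasserstein ball for the metric $\|\cdot\|^p$. Given $0<\delta_n\to0$, let $\theta_n$ and $\bar\theta_n$ be any measurable global minimizers over $\Theta$ of $f_n$ and $\F_n(\cdot,\delta_n)$, and let $\bar\vartheta_n:=\F_n(\bar\theta_n,\delta_n)$.

The optimal value follows the three cases of \cite{BS} with $\gamma:=1/(p+1)$ (Theorem \ref{th-val}). The optimal solution does not (Theorem \ref{th-sol}). Its critical rate is $\delta_n^\gamma\asymp n^{-1/3}$, and at this rate the Gaussian field that drives the ERM error is replaced by a smoother one. Above the critical rate the fluctuations are smaller than $n^{-1/3}$. They are Gaussian for $p\ge1/2$, and are governed by a fractional Brownian field for $p<1/2$.

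Our main result (Theorem \ref{th-gain}) is that the reduction in noise can always be made to outweigh the bias. For every $P_*$ satisfying the assumptions of Section \ref{sec-erm}, the choice $\delta_n=p^{-1/2}n^{-(p+1)/3}$ gives
\begin{equation}\label{main}
\lim_{n\to\infty}\frac{\E[f(\bar\theta_n)-\vartheta]}{\E[f(\theta_n)-\vartheta]}
=1-\frac23\,p\log\frac1p+O(p)\qquad\text{as }p\downarrow0 .
\end{equation}
No symmetry, side information or correct specification is needed. The gain is modest, and how small $p$ must be depends on $P_*$. For the usual orders $p\ge1$ we give an explicit sufficient condition for a gain. For every order we determine exactly when the rate itself improves (Theorem \ref{th-rate}).

The closest work on \eqref{dro} is that of Ho-Nguyen and Wright \cite{HW}, who rewrite it for $p=1$ as a regularized ramp loss problem, and of Yang and Gao \cite{YG}, who identify the regularizer in terms of the density at the decision boundary. We know of no earlier limit law for its solutions. Phi-divergence balls behave differently: under the 0--1 loss every ERM solution is also a DRO solution \cite{Hu}.

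That smoothing an indicator can beat the cube-root rate is due to Horowitz \cite{Hor}. Jun, Pinkse and Wan \cite{JPW} found a passage from cube-root to Gaussian limits for Laplace-type estimators. In those works the statistician designs the smoothing. In DRO it is imposed by the adversary, and its bandwidth is itself an optimization variable. It is also necessarily one-sided, so its bias is as large as its bandwidth. The existence of a gain is therefore in general a question about constants in non-Gaussian limit laws, which we settle by Gaussian comparison.

Section \ref{sec-erm} states the assumptions and reviews ERM. Section \ref{sec-dual} studies the dual of \eqref{dro}, Section \ref{sec-lim} proves the limit theorems, and Section \ref{sec-gain} compares DRO with ERM.

We write $|\cdot|$ for the Euclidean norm, $\dst$ for weak convergence, $s_+:=\max\{s,0\}$, and $(P_n-P_*)g:=\E_{P_n}[g]-\E_{P_*}[g]$. Positive constants $c,C$ may change from line to line and never depend on $n$ or $\delta$.

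\section{Statistics of ERM: The Cube-Root Limit}\label{sec-erm}

The following two assumptions are in force throughout.

\begin{assumption}\label{a1}
$\E|Z|^2<\infty$, and $P_*(U\in du,\,Y=y\mid Z=z)=q_y(u|z)\,du$, where $q_y(\cdot|z)$ is continuously differentiable and both $q_y$ and $q_y':=\partial_uq_y$ are bounded uniformly in $(u,z)$.
\end{assumption}

By dominated convergence, the function
\[
F(s,\theta):=P_*(M(X,\theta)\le s)
=\E\Big[\int_{-\infty}^{\theta^TZ+s}q_1(u|Z)\,du+\int_{\theta^TZ-s}^{\infty}q_{-1}(u|Z)\,du\Big]
\]
is then $C^2$ with bounded first and second derivatives, and $f=F(0,\cdot)$. Let $S(\theta):=\partial_sF(0,\theta)$, and let
\[
\nu(\theta):=\max\{u-\theta^Tz:\ u\in\R,\ z\in\mathcal Z-\mathcal Z,\ \|(u,z)\|\le1\}.
\]
The function $\nu$ is convex and bounded away from zero. The distance from $x$ to the decision boundary is $|M(x,\theta)|/\nu(\theta)$, so $\nu S$ is the density at zero of the signed distance.

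\begin{assumption}\label{a2}
The function $f$ has a unique minimizer $\theta^*$ over $\Theta$, it is an interior point, and $H:=\nabla^2f(\theta^*)$ is positive definite. The function $\nu$ is $C^2$ near $\theta^*$.
\end{assumption}

The last condition holds for every norm induced by an inner product. Define
\begin{gather*}
q(z):=(q_1+q_{-1})(\theta^{*T}z|z),\qquad \Sigma:=\E[q(Z)ZZ^T],\qquad Q(t):=\tfrac12t^THt,\\
b:=\nabla(\nu S)(\theta^*)/\nu(\theta^*).
\end{gather*}
We have $H=\E[(q_1'-q_{-1}')(\theta^{*T}Z|Z)ZZ^T]$, and the derivative of a nonnegative $C^1$ function vanishes at its zeros. Hence $\Sigma$ is positive definite and $S_*:=S(\theta^*)=\E[q(Z)]>0$.

All our limit laws belong to one family. Call $w:\R\to\R_+$ a \emph{variogram} if it is the increment variance of a centered Gaussian process on $\R$ with stationary increments, and $0<w(s)\le C(|s|+s^2)$ for $s\ne0$. Examples are $|s|^\alpha$ with $1\le\alpha\le2$. Let $G_w$ be the continuous centered Gaussian field on $\R^m$ with $G_w(0)=0$ and
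\begin{equation}\label{field}
\E[(G_w(t)-G_w(t'))^2]=\E[q(Z)\,w(Z^T(t-t'))].
\end{equation}
It exists because its covariance is a mixture of covariances. Put
\[
\tau[w]:=\arg\min_{t\in\R^m}\{Q(t)+G_w(t)\}.
\]
Dudley's bound and Gaussian concentration give $\E\sup_{|t|\le r}|G_w(t)|^k\le C_kr^k$ for $r,k\ge1$. Summing over dyadic shells shows that the minimum is attained, and that its value and location have finite moments of all orders. The location is almost surely unique, because the field is continuous and Gaussian with nondegenerate increments \cite[Lemma 2.6]{KP}. Since $G_w(-\cdot)$ has the law of $G_w$, we have $\E\,\tau[w]=0$.

\begin{proposition}\label{pr-erm}
Let $v_0(s):=|s|$ and $R_0:=\E\,Q(\tau[v_0])$. Then
\[
n^{1/3}(\theta_n-\theta^*)\dst\tau[v_0],\qquad n^{2/3}\,\E[f(\theta_n)-\vartheta]\to R_0 .
\]
\end{proposition}

The limit law is that of Kim and Pollard \cite{KP}. Under the present assumptions both statements follow from the proofs in Section \ref{sec-lim}, as explained at the end of that section.

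\section{The Dual Problem}\label{sec-dual}

\subsection{The Smoothed Loss}

The least cost of moving $X_i$ into the error set is $c_i:=(M(X_i,\theta)_+/\nu(\theta))^p$. Thus $\F_n(\theta,\delta)$ is the maximum of $n^{-1}\sum a_i$ over $a\in[0,1]^n$ with $n^{-1}\sum a_ic_i\le\delta$. By linear programming duality it equals $\min_{\lambda\ge0}\{\lambda\delta+n^{-1}\sum(1-\lambda c_i)_+\}$ (cf.\ \cite{BM,HW}).

Let $\xi,\xi'$ be independent auxiliary variables with density $ps^{p-1}$ on $(0,1)$. For $h\in[0,\infty]$ put
\[
\psi_h(s):=\Pr(s\le h\xi),\qquad l_h(x,\theta):=\psi_h(M(x,\theta)).
\]
Then $l_0=l$, and $\psi_h(s)=(1-(s_+/h)^p)_+$ for $h>0$. The substitution $\lambda=(\nu(\theta)/h)^p$ gives
\begin{equation}\label{dual}
\F_n(\theta,\delta_n)=\min_{0<h\le\infty}\hat\Phi_n(\theta,h),\qquad
\hat\Phi_n(\theta,h):=\delta_n\nu(\theta)^ph^{-p}+\E_{P_n}[l_h(X,\theta)].
\end{equation}
So the dual variable is a bandwidth. Its effect on the noise is described by
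\[
v_h(s):=\E(|s|-h|\xi-\xi'|)_+,\qquad 0\le h<\infty.
\]
Note that $v_h(rs)=r\,v_{h/r}(s)$ for $r>0$.

\begin{proposition}\label{pr-v}
{\rm (i)} The function $v_h$ is a variogram, and
\begin{equation}\label{vint}
v_h(s)=\int(\psi_h(u+s)-\psi_h(u))^2\,du .
\end{equation}
On $(0,\infty)$, $v_h(s)/s$ is nondecreasing and at most one, and $v_h(s)/s^2$ is nonincreasing.

\noindent{\rm (ii)} Let $p\ne1/2$ and $\alpha:=\min\{1+2p,2\}$. Then $v_1(s)/s^\alpha$ is nonincreasing on $(0,\infty)$, and its limit at zero is
\[
\kappa_p:=\frac{p^2}{2p-1}\quad(p>\tfrac12),\qquad
\kappa_p:=\frac{\Gamma(1+p)\Gamma(1-2p)}{(1+2p)\Gamma(1-p)}\quad(p<\tfrac12).
\]
For $p=1/2$ we have $v_1(s)\sim\frac14s^2\log(1/s)$ as $s\downarrow0$.
\end{proposition}

\pf For $s>0$, $\psi_h(u)-\psi_h(u+s)$ is the probability that $u\in(h\xi-s,h\xi]$. The integral in \eqref{vint} is therefore the expected overlap of two independent such intervals, which is $v_h(s)$. This exhibits $v_h$ as the increment variance of a moving average of white noise. The claims about $v_h(s)/s$ are clear from the definition.

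The density $\omega$ of $|\xi-\xi'|$ vanishes on $[1,\infty)$, and for $0<d<1$
\[
\omega(d)=2p^2\!\int_0^{1-d}\!(u(u+d))^{p-1}du=2p^2\!\int_d^1\!(u(u-d))^{p-1}du
=2p^2d^{2p-1}\!\int_0^{1/d-1}\!(u(1+u))^{p-1}du.
\]
It is nonincreasing, by the first form if $p\le1$ and by the second if $p\ge1$. Since
\[
v_1(s)=s^2\int_0^1(1-x)\,\omega(sx)\,dx,
\]
the ratio $v_1(s)/s^2$ is nonincreasing. For $p>1/2$ its limit is $\omega(0+)/2=\kappa_p$. For $p=1/2$ the third form gives $\omega(d)=\frac12\log(1/d)+O(1)$. For $p<1/2$ it shows that $d^{1-2p}\omega(d)$ increases to $2p^2\Gamma(p)\Gamma(1-2p)/\Gamma(1-p)$ as $d\downarrow0$. It remains to use $\int_0^1(1-x)x^{2p-1}dx=1/(2p(1+2p))$. \epf

\subsection{The Population Problem}

Let $\Lambda(\theta,h):=\E_{P_*}[l_h(X,\theta)]=\E F(h\xi,\theta)$. On $\R^m\times[0,\infty)$ this function has bounded first and second derivatives. The population version of $\hat\Phi_n$ is
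\[
\Phi_\delta(\theta,h):=\delta\nu(\theta)^ph^{-p}+\Lambda(\theta,h).
\]
Recall that $\gamma=1/(p+1)$, so that $\E\xi=p\gamma$, and put
\[
\eta:=\big((p+1)\nu(\theta^*)^p/S_*\big)^\gamma,\qquad
\varrho(\theta):=(p+1)^\gamma\big(\nu(\theta)S(\theta)\big)^{p\gamma}.
\]
Then $\varrho(\theta^*)=\eta S_*$ and $\nabla\varrho(\theta^*)=p\gamma\eta\,b$.

\begin{proposition}\label{pr-pop}
For small $\delta>0$, $\Phi_\delta$ has a unique minimizer $(\theta_\delta,h_\delta)$ over $\Theta\times(0,\infty]$, and on that whole set
\begin{equation}\label{growth}
\Phi_\delta(\theta,h)-\min\Phi_\delta\ge c\,|\theta-\theta_\delta|^2+c\min\{\delta^{-\gamma}(h-h_\delta)^2,\ |h-h_\delta|,\ 1\}.
\end{equation}
As $\delta\to0$,
\begin{equation}\label{popexp}
h_\delta\sim\eta\delta^\gamma,\qquad
\theta_\delta=\theta^*-p\gamma h_\delta H^{-1}b+o(h_\delta),\qquad
\min\Phi_\delta=\vartheta+\delta^\gamma\varrho(\theta^*)+o(\delta^\gamma).
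\end{equation}
If $b=0$ and $q'_{\pm1}(\cdot|z)$ are Lipschitz uniformly in $z$, then $\theta_\delta-\theta^*=O(h_\delta^2)$.
\end{proposition}

\pf Write $\varepsilon:=\delta^\gamma$. Choose a closed ball $\mathcal V$ centered at $\theta^*$ in the interior of $\Theta$, and $s_0>0$, such that $\nu$ is $C^2$ and $\nabla^2f\succeq cI$ on $\mathcal V$, and $\partial_sF\ge c$ on $[0,s_0]\times\mathcal V$. For $\theta\in\mathcal V$ we have $\Lambda(\theta,h)\ge f(\theta)+c(h\wedge1)$. For $\theta\notin\mathcal V$ we have $\Lambda\ge f\ge\vartheta+c$. So there are constants $c_1,C_1>0$ with
\begin{equation}\label{crude}
\Phi_\delta(\theta,h)-\vartheta\ge c_1\big(|\theta-\theta^*|^2+\varepsilon(\varepsilon/h)^p+h\wedge1\big),\qquad
\Phi_\delta(\theta^*,\varepsilon)-\vartheta\le C_1\varepsilon .
\end{equation}
Fix $L\ge1$ with $c_1\min\{L,L^p\}\ge2C_1$, and let $D:=\mathcal V\times[\varepsilon/L,L\varepsilon]$. For small $\varepsilon$, the lower bound in \eqref{crude} is at least $2C_1\varepsilon$ outside $D$. Hence
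\begin{equation}\label{outside}
\Phi_\delta(\theta,h)-\inf\Phi_\delta\ge c\big(|\theta-\theta^*|^2+h\wedge1+\varepsilon\big),\qquad(\theta,h)\notin D.
\end{equation}
Uniformly on $D$,
\begin{equation}\label{hess}
\nabla^2_\theta\Phi_\delta=\nabla^2f(\theta)+o(1),\qquad
\nabla_\theta\partial_h\Phi_\delta=O(1),\qquad
\partial_h^2\Phi_\delta\ge c/\varepsilon .
\end{equation}
The full Hessian on $D$ therefore dominates $c\,\mathrm{diag}(I,1/\varepsilon)$. It follows that the global minimizer is unique, lies in $D$ and is a stationary point, and that \eqref{growth} holds on $D$. Outside $D$, \eqref{growth} follows from \eqref{outside}, because $h_\delta\le L\varepsilon$ and, by \eqref{crude}, $|\theta_\delta-\theta^*|^2\le C\varepsilon$.

Stationarity in $h$ reads
\[
p\,\delta\,\nu(\theta_\delta)^ph_\delta^{-p-1}=\E[\xi\,\partial_sF(h_\delta\xi,\theta_\delta)]=p\gamma S_*+o(1).
\]
Thus $h_\delta\sim\eta\varepsilon$, and the first term of $\Phi_\delta(\theta_\delta,h_\delta)$ is $h_\delta(\gamma S_*+o(1))$. Stationarity in $\theta$ now gives
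\[
-\nabla f(\theta_\delta)=p\gamma h_\delta\Big(S_*\frac{\nabla\nu(\theta^*)}{\nu(\theta^*)}+\nabla S(\theta^*)+o(1)\Big)=p\gamma h_\delta\,(b+o(1)),
\]
which yields the expansion of $\theta_\delta$. Hence $\Lambda(\theta_\delta,h_\delta)=\vartheta+p\gamma h_\delta S_*+o(\varepsilon)$ and $\min\Phi_\delta=\vartheta+h_\delta S_*+o(\varepsilon)$. Under the Lipschitz condition, $\partial_sF$ and $\nabla_\theta\partial_sF$ are Lipschitz. The $o(1)$ terms in the stationarity equations are then $O(h_\delta)$, which proves the last claim. \epf

\section{Statistics of DRO: Two Critical Rates}\label{sec-lim}

From now on $n$ is large, and
\[
\theta_n^\circ:=\theta_{\delta_n},\qquad h_n:=h_{\delta_n}\sim\eta\delta_n^\gamma,\qquad\Phi:=\Phi_{\delta_n}.
\]
Choose $\bar h_n$ so that $(\bar\theta_n,\bar h_n)$ minimizes $\hat\Phi_n$. With $g_{\theta,h}:=l_h(\cdot,\theta)-l_{h_n}(\cdot,\theta_n^\circ)$,
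\begin{equation}\label{split}
\hat\Phi_n(\theta,h)-\hat\Phi_n(\theta_n^\circ,h_n)=\Phi(\theta,h)-\min\Phi+(P_n-P_*)g_{\theta,h}.
\end{equation}
We use three standard results from \cite{VW}.
\begin{itemize}
\item[(E1)] (Theorems 2.6.7 and 2.14.1.) A VC-subgraph class with envelope $e$ satisfies $\E\sup_g|(P_n-P_*)g|^2\le Cn^{-1}\E[e^2]$, where $C$ depends only on the VC index.
\item[(E2)] (Theorem 2.11.22.) Let $\{\varphi_{n,a}\}$, with $a$ in a compact Euclidean set, be VC-subgraph classes of bounded index whose envelopes satisfy $\E[e_n^2]=O(1)$ and $\sup e_n=o(n^{1/2})$. Suppose that the covariances converge, and that $\sup_{|a-a'|\le s_n}\E[(\varphi_{n,a}-\varphi_{n,a'})^2]\to0$ whenever $s_n\to0$. Then $n^{1/2}(P_n-P_*)\varphi_{n,a}$ converges weakly, in the uniform norm, to a continuous centered Gaussian field with the limiting covariance.
\item[(E3)] (Theorem 3.2.2.) Suppose random functions on $\R^m$ converge weakly, uniformly on compact sets, to a continuous limit with a unique minimizer. Then any $O_p(1)$ sequence that minimizes them up to $o_p(1)$ converges weakly to that minimizer.
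\end{itemize}
The functions $l_h(\cdot,\theta)$ are obtained by applying one of the monotone maps $\psi_0,\psi_1$ to elements of the linear span of $yu,yz_1,\dots,yz_m$. Hence the $g_{\theta,h}$ form a VC-subgraph class whose index is bounded in $n$ \cite[Lemmas 2.6.15 and 2.6.18]{VW}. They are jointly measurable in $(x,\theta,h)$, so no measurability problem arises.

\begin{proposition}\label{pr-tail}
Let $d(\theta,h):=|\theta-\theta_n^\circ|+(|h-h_n|\wedge1)$. For all $r>0$,
\begin{equation}\label{modulus}
\E\sup_{d(\theta,h)\le r}|(P_n-P_*)g_{\theta,h}|^2\le\frac{C\,v_{h_n}(r)}n
\end{equation}
and
\begin{equation}\label{tail}
\Pr\big(d(\bar\theta_n,\bar h_n)>r\big)\le\frac{C\,v_{h_n}(r)}{nr^4}\le\frac C{nr^3}.
\end{equation}
\end{proposition}

\pf Fix any $\theta'$, and let $|\theta-\theta'|+|h-h_n|\le r$. Then $M(x,\theta)-h\xi$ and $M(x,\theta')-h_n\xi$ differ by at most $r(1+|z|)$. Therefore
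\[
|l_h(x,\theta)-l_{h_n}(x,\theta')|\le e_r(x):=\Pr\big(|M(x,\theta')-h_n\xi|\le r(1+|z|)\big),
\]
where the probability refers to $\xi$. Given $Z$, the margin has a bounded density. By Proposition \ref{pr-v}(i),
\begin{equation}\label{env}
\E[e_r(X)^2]\le C\,\E\,v_{h_n}(2r(1+|Z|))\le C\,\E[(1+|Z|)^2]\,v_{h_n}(r).
\end{equation}
For $r<1$, take $\theta'=\theta_n^\circ$ and apply (E1) to get \eqref{modulus}. For $r\ge1$, use the envelope $1$ and $v_{h_n}(r)\ge1/2$.

The left side of \eqref{split} is nonpositive at $(\bar\theta_n,\bar h_n)$, and $\Phi-\min\Phi\ge c\,d^2$ by \eqref{growth}. So if $2^jr<d(\bar\theta_n,\bar h_n)\le2^{j+1}r$, then $|(P_n-P_*)g_{\bar\theta_n,\bar h_n}|\ge c4^jr^2$. By \eqref{modulus} and $v_{h_n}(2^{j+1}r)\le4^{j+1}v_{h_n}(r)$, this event has probability at most $C4^{-j}v_{h_n}(r)/(nr^4)$. Sum over $j\ge0$. \epf

\subsection{The Optimal Value}

\begin{theorem}\label{th-val}
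The DRO optimal value behaves as follows.
\newline{\rm (a)} If $n^{1/2}\delta_n^\gamma\to0$, then $n^{1/2}(\bar\vartheta_n-\vartheta)\dst N(0,\vartheta(1-\vartheta))$.
\newline{\rm (b)} If $n^{1/2}\delta_n^\gamma\to\beta\in(0,\infty)$, then $n^{1/2}(\bar\vartheta_n-\vartheta)\dst N(\beta\varrho(\theta^*),\vartheta(1-\vartheta))$.
\newline{\rm (c)} If $n^{1/2}\delta_n^\gamma\to\infty$, then $\delta_n^{-\gamma}(\bar\vartheta_n-\vartheta)\to\varrho(\theta^*)$ in probability.
\end{theorem}

\pf By Proposition \ref{pr-tail}, $(P_n-P_*)g_{\bar\theta_n,\bar h_n}=O_p(n^{-2/3})$. So \eqref{split} gives $\bar\vartheta_n=\hat\Phi_n(\theta_n^\circ,h_n)+O_p(n^{-2/3})$. By bounded convergence, $l_{h_n}(\cdot,\theta_n^\circ)\to l(\cdot,\theta^*)$ in $L^2(P_*)$. Chebyshev's inequality and \eqref{popexp} then yield
\[
\bar\vartheta_n=f_n(\theta^*)+\delta_n^\gamma\varrho(\theta^*)+o_p(\delta_n^\gamma+n^{-1/2}),
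\]
and the three cases follow. \epf

This is what the regularization result of \cite{YG} and the general principle of \cite{BS} together suggest. We record it for contrast with the next theorem.

\subsection{The Optimal Solutions}

\begin{theorem}\label{th-sol}
The DRO optimal solutions behave as follows.
\newline{\rm (A)} If $n^{1/3}h_n\to0$, then $n^{1/3}(\bar\theta_n-\theta^*)\dst\tau[v_0]$.
\newline{\rm (B)} If $n^{1/3}h_n\to h\in(0,\infty)$, then
\[
n^{1/3}(\bar\theta_n-\theta^*)\dst\tau[v_h]-p\gamma h\,H^{-1}b .
\]
{\rm (C)} If $n^{1/3}h_n\to\infty$, then $h_n^{-1}(\bar\theta_n-\theta^*)\to-p\gamma H^{-1}b$ in probability, and
\begin{align*}
(nh_n)^{1/2}(\bar\theta_n-\theta_n^\circ)&\dst N(0,\kappa_pH^{-1}\Sigma H^{-1})&&\text{if }p>1/2,\\
\big(nh_n/\log(nh_n^3)\big)^{1/2}(\bar\theta_n-\theta_n^\circ)&\dst N(0,\tfrac18H^{-1}\Sigma H^{-1})&&\text{if }p=1/2,\\
(nh_n^{2p})^{1/(3-2p)}(\bar\theta_n-\theta_n^\circ)&\dst\tau[\kappa_p|s|^{1+2p}]&&\text{if }p<1/2.
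\end{align*}
\end{theorem}

\pf \emph{Step 1: scaling.} In cases (A) and (B) let $r_n:=n^{-1/3}$ and $w:=v_h$, with $h=0$ in (A). In case (C) let $1/r_n$ be the displayed normalization, and let $w(s)$ be $\kappa_ps^2$, $s^2/8$ or $\kappa_p|s|^{1+2p}$, respectively. In case (C) we have $r_n=o(n^{-1/3})$, so $r_n/h_n\to0$. In all cases the definition of $v_h$ and Proposition \ref{pr-v} give
\[
w_n(s):=\frac{v_{h_n}(r_ns)}{nr_n^4}\to w(s),\qquad w_n(s)\le(1+s^2)\,w_n(1).
\]
Since $w_n$ is monotone in $|s|$, we also have $w_n(s_n)\to0$ whenever $s_n\to0$. Moreover $nr_n^2\to\infty$. This is clear in (A) and (B), while in (C) it follows from $nr_n^2w_n(1)=v_{h_n}(r_n)/r_n^2\ge v_1(1)/h_n$.

We shall prove that
\begin{equation}\label{goal}
\bar t_n:=(\bar\theta_n-\theta_n^\circ)/r_n\dst\tau[w].
\end{equation}
Together with \eqref{popexp} this implies the theorem. Indeed, for $w=\kappa s^2$ we have $G_w(t)=\kappa^{1/2}t^T\zeta$ with $\zeta\sim N(0,\Sigma)$, so $\tau[w]\sim N(0,\kappa H^{-1}\Sigma H^{-1})$.

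By \eqref{tail}, $d(\bar\theta_n,\bar h_n)=O_p(r_n)$. Then \eqref{split} and \eqref{modulus} give
\begin{equation}\label{excess}
0\le\Phi(\bar\theta_n,\bar h_n)-\min\Phi=O_p(r_n^2).
\end{equation}
By \eqref{growth}, $|\bar h_n-h_n|=O_p(r_n\delta_n^{\gamma/2}+r_n^2)=o_p(r_n)$. Choose numbers $\rho_n\to0$ with $\Pr(|\bar h_n-h_n|\le\rho_nr_n)\to1$.

\emph{Step 2: the local empirical process.} Fix $K>0$. For $|t|\le K$ and $|k|\le1$ put
\[
\varphi_{n,t,k}:=n^{-1/2}r_n^{-2}\,g_{\theta_n^\circ+r_nt,\;(h_n+\rho_nr_nk)_+}.
\]
By \eqref{env}, these functions have an envelope with second moment at most $Cw_n(K+1)=O(1)$. The envelope is bounded by $n^{1/2}/(nr_n^2)=o(n^{1/2})$. Also by \eqref{env},
\[
\E[(\varphi_{n,t,k}-\varphi_{n,t,0})^2]\le Cw_n(\rho_n)\to0,\qquad
\E[(\varphi_{n,t,0}-\varphi_{n,t',0})^2]\le Cw_n(|t-t'|).
\]
The means are $O((nr_n^2)^{-1/2})=o(1)$, because $\Lambda$ is Lipschitz. Next, $\E[(\varphi_{n,t,0}-\varphi_{n,t',0})^2]$ equals
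\[
\frac1{nr_n^4}\sum_{y=\pm1}\E\int\big(\psi_{h_n}(s-yr_nZ^Tt)-\psi_{h_n}(s-yr_nZ^Tt')\big)^2\,q_y(Z^T\theta_n^\circ+ys\,|\,Z)\,ds .
\]
The integrand vanishes unless $|s|\le h_n+r_nK|Z|$. By \eqref{vint} and the continuity of $q_y(\cdot|Z)$, the expression is $\E[w_n(Z^T(t-t'))(q(Z)+o(1))]$, where the $o(1)$ term is bounded and tends to zero for each $Z$. By dominated convergence it tends to the right side of \eqref{field}. Since $\varphi_{n,0,0}=0$, the covariances converge. Now (E2) gives
\begin{equation}\label{fclt}
n^{1/2}(P_n-P_*)\varphi_{n,t,k}\dst G_w(t)
\end{equation}
in the uniform norm over $(t,k)$. The limit does not depend on $k$.

The gradient of $\Phi(\cdot,h_n)$ vanishes at $\theta_n^\circ$. By \eqref{hess}, uniformly on compact sets,
\begin{equation}\label{drift}
r_n^{-2}\big(\Phi(\theta_n^\circ+r_nt,h_n)-\min\Phi\big)\to Q(t).
\end{equation}
Hence $r_n^{-2}\big(\hat\Phi_n(\theta_n^\circ+r_nt,h_n)-\hat\Phi_n(\theta_n^\circ,h_n)\big)\dst Q(t)+G_w(t)$, uniformly on compact sets.

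\emph{Step 3: freezing the bandwidth.} Let $\Delta(\theta):=\Phi(\theta,\bar h_n)-\Phi(\theta,h_n)$ and $a_n:=\delta_n(\bar h_n^{-p}-h_n^{-p})$, so that
\[
\Delta(\theta)=a_n\nu(\theta)^p+\Lambda(\theta,\bar h_n)-\Lambda(\theta,h_n).
\]
By \eqref{excess} and \eqref{drift}, $\Delta(\bar\theta_n)=O_p(r_n^2)$. Since $\Lambda$ is Lipschitz and $\bar h_n-h_n=o_p(r_n)$, it follows that $a_n=o_p(r_n)$. The function $\nu^p$ is Lipschitz on $\Theta$ and $\Lambda$ has bounded mixed derivatives, so
\[
|\Delta(\bar\theta_n)-\Delta(\theta_n^\circ)|\le C\big(|a_n|+|\bar h_n-h_n|\big)\,|\bar\theta_n-\theta_n^\circ|=o_p(r_n^2).
\]
But $\Delta(\theta_n^\circ)\ge0$, and hence $\Delta(\bar\theta_n)\ge-o_p(r_n^2)$. Because the limit in \eqref{fclt} is free of $k$, we also have $(P_n-P_*)(g_{\bar\theta_n,\bar h_n}-g_{\bar\theta_n,h_n})=o_p(r_n^2)$. Therefore
\[
\hat\Phi_n(\bar\theta_n,h_n)\le\hat\Phi_n(\bar\theta_n,\bar h_n)+o_p(r_n^2)\le\inf_{\theta\in\Theta}\hat\Phi_n(\theta,h_n)+o_p(r_n^2).
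\]
The rescaled domains $(\Theta-\theta_n^\circ)/r_n$ eventually contain any given compact set, and $\bar t_n=O_p(1)$. So Step 2 and (E3) prove \eqref{goal}. \epf

Thus for $n^{-1/2}\ll\delta_n^\gamma\ll n^{-1/3}$, robustness dominates the error of the value and leaves the limit law of the solution unchanged. For $p=2$, the customary Wasserstein radius $\delta_n^{1/2}\asymp n^{-1/2}$ falls exactly in case (B).

By \eqref{tail}, the sequence $n^{2/3}|\bar\theta_n-\theta_n^\circ|^2$ is uniformly integrable. Also $f(\theta)-\vartheta$ is at most $C|\theta-\theta^*|^2$, and it equals $Q(\theta-\theta^*)+o(|\theta-\theta^*|^2)$. Since $\E\,\tau[v_h]=0$, in cases (A) and (B) we obtain
\begin{equation}\label{regret}
n^{2/3}\,\E[f(\bar\theta_n)-\vartheta]\to R_p(h):=\E\,Q(\tau[v_h])+\tfrac12(p\gamma h)^2\,b^TH^{-1}b,
\end{equation}
where $R_p(0)=R_0$. In case (C) with $b\ne0$ the left side tends to infinity, by Fatou's lemma. All these statements also hold along subsequences.

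Proposition \ref{pr-erm} follows from the same arguments with the variable $h$ fixed at $h_n=0$, and with $\Phi=f$ and $\theta_n^\circ=\theta^*$. The bound $f(\theta)-\vartheta\ge c|\theta-\theta^*|^2$ replaces \eqref{growth}, and Step 3 is not needed.

\section{The Limit Theorems in Action: DRO versus ERM}\label{sec-gain}

It remains to compare $R_p(h)$ with $R_0$. Put
\[
A:=\mathrm{tr}(H^{-1}\Sigma),\qquad B:=b^TH^{-1}b .
\]
Neither these numbers nor $R_0$ depend on $p$. In this section the constants $C$ do not depend on $p$ or $h$.

\subsection{Gaussian Comparison}

The Sudakov--Fernique inequality \cite[Theorem 2.2.3]{AT} says that, of two Gaussian fields with the same mean function, the one with larger increment variances has the larger expected supremum. It concerns the height of a maximum, whereas $R_p(h)$ concerns its location. The next proposition links the two. For $a>0$ let
\[
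\mu(w,a):=\E\max_t\{G_w(t)-aQ(t)\},\qquad\mu(w):=\mu(w,1).
\]
Then $w\le w'$ implies $\mu(w,a)\le\mu(w',a)$. The maximizer of $G_w-Q$ has the law of $\tau[w]$.

\begin{proposition}\label{pr-gauss}
Let $w$ be a variogram, $\alpha\in[1,2]$ and $\kappa>0$.
\newline{\rm (i)} If $w(s)/s^\alpha$ is nonincreasing on $(0,\infty)$, then $\E\,Q(\tau[w])\le\frac\alpha{4-\alpha}\,\mu(w)$. If it is nondecreasing, the reverse inequality holds.
\newline{\rm (ii)} $\mu(\kappa v_0)=3\kappa^{2/3}R_0$, and $R_0>0$.
\newline{\rm (iii)} $\mu(w+\kappa s^2)=\mu(w)+\kappa A/2$. This also holds for $w=0$.
\end{proposition}

\pf A change of variables gives, for $\sigma,\lambda>0$,
\begin{equation}\label{scale}
\mu(\sigma^2w(\lambda\,\cdot))=\sigma\,\mu(w,\sigma^{-1}\lambda^{-2}).
\end{equation}
Evaluating $G_w-aQ$ at the maximizer of $G_w-Q$ gives $\mu(w,a)\ge\mu(w)+(1-a)\E\,Q(\tau[w])$. Suppose that $\lambda^{-\alpha}w(\lambda\,\cdot)\le w$. Comparison and \eqref{scale} give $\mu(w,\lambda^{\alpha/2-2})\le\lambda^{\alpha/2}\mu(w)$, and so
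\[
(1-\lambda^{\alpha/2-2})\,\E\,Q(\tau[w])\le(\lambda^{\alpha/2}-1)\,\mu(w).
\]
In the first case of (i) this holds for all $\lambda>1$, and in the second for all $\lambda<1$. Divide by $|\lambda-1|$ and let $\lambda\to1$ to obtain (i).

Both inequalities apply to $v_0$ with $\alpha=1$, so $\mu(v_0)=3R_0$. This is positive, since $\mu(v_0)\ge\E(G_{v_0}(t)-Q(t))_+$ for any $t\neq0$. Now use \eqref{scale} with $\sigma=\kappa^{2/3}$ and $\lambda=\kappa^{-1/3}$ to get (ii).

The field in (iii) is $G_w(t)+\kappa^{1/2}t^T\zeta$ with an independent $\zeta\sim N(0,\Sigma)$. For $t_0:=\kappa^{1/2}H^{-1}\zeta$ we have $\kappa^{1/2}t^T\zeta-Q(t)=Q(t_0)-Q(t-t_0)$. Given $\zeta$, the field $G_w(t_0+\cdot)-G_w(t_0)$ has the law of $G_w$, and $G_w(t_0)$ has mean zero. Finally $\E\,Q(t_0)=\kappa A/2$. \epf

For $m=1$ the identity $\mu(v_0)=3R_0$ is known \cite{Gro,Jan}. The idea of reading moments of a maximizer from perturbations of the expected maximum appears in \cite{Pim}. The inequalities above extend the identity to fields that are not self-similar, as is needed for $v_h$.

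\begin{proposition}\label{pr-bounds}
Let $h>0$. If $p<1/2$, then with $\kappa:=\kappa_ph^{-2p}$,
\begin{equation}\label{up1}
\E\,Q(\tau[v_h])\le\frac{1+2p}{3-2p}\Big(3\big((1-2p)\kappa\big)^{2/3}R_0+p\,\kappa A\Big).
\end{equation}
If $p>1/2$, then
\begin{equation}\label{up2}
\E\,Q(\tau[v_h])\le\frac{\kappa_pA}{2h}.
\end{equation}
For every $p>0$,
\begin{equation}\label{low}
\E\,Q(\tau[v_h])\ge R_0\big(1-\tfrac43\,p\,(\log h)_+\big)-Cp .
\end{equation}
\end{proposition}

\pf For $p<1/2$, Proposition \ref{pr-v}(ii) and the weighted arithmetic--geometric mean inequality give
\[
v_h(s)\le\kappa|s|^{1+2p}\le(1-2p)\kappa|s|+2p\kappa s^2 .
\]
For $p>1/2$ we have $v_h(s)\le\kappa_ps^2/h$. Apply Proposition \ref{pr-gauss}(i) with $\alpha=\min\{1+2p,2\}$, and bound $\mu(v_h)$ by comparison and parts (ii) and (iii). This proves \eqref{up1} and \eqref{up2}.

For the lower bound we couple the smoothed and unsmoothed fields. Let $W$ be the continuous centered Gaussian field on $\R^m\times\R$ with $W(0,0)=0$ and
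\[
\E[(W(t,u)-W(t',u'))^2]=\E\big[q(Z)\,|Z^T(t-t')+u-u'|\big].
\]
Put $G^u(t):=W(t,u)-W(0,u)$. By polarization,
\begin{equation}\label{cross}
\mathrm{Cov}\big(G^u(t)-G^u(t'),\,G^{u'}(t)-G^{u'}(t')\big)=\E\big[q(Z)\,(|Z^T(t-t')|-|u-u'|)_+\big].
\end{equation}
So each $G^u$ has the law of $G_{v_0}$, and the average of $G^{h\xi}$ over $\xi$ has the law of $G_{v_h}$. Let $\tau$ maximize $G^0-Q$, and let $\chi(u):=\E[G^0(\tau)-G^u(\tau)]$. Evaluating the averaged field at $\tau$ gives
\begin{equation}\label{plug}
\mu(v_h)\ge3R_0-\E\,\chi(h\xi).
\end{equation}

We bound $\chi$ in two ways. Since \eqref{cross} is nonnegative, for $\epsilon>0$ the increment variances of $G^0-\epsilon G^u$ are at most $1+\epsilon^2$ times those of $G^0$. Hence
\[
3R_0-\epsilon\,\E\,G^u(\tau)\le\E\max\{G^0-\epsilon G^u-Q\}\le3(1+\epsilon^2)^{2/3}R_0 .
\]
Letting $\epsilon\downarrow0$ shows that $\E\,G^u(\tau)\ge0$. Thus $\chi(u)\le\E\,G^0(\tau)=\mu(v_0)+R_0=4R_0$.

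Next let $L_r$ be the H\"older constant of $W$, with exponent $1/4$, on the ball of radius $r$ about the origin. Kolmogorov's criterion and self-similarity give $\E L_r^2=Cr^{1/2}$. As $\tau$ has all moments,
\[
\E L_{1+|\tau|}\le\sum_{j\ge0}(\E L_{j+2}^2)^{1/2}\Pr(|\tau|\ge j)^{1/2}<\infty .
\]
So $\chi(u)\le2u^{1/4}\,\E L_{1+|\tau|}\le Cu^{1/4}$ for $0\le u\le1$.

Direct integration gives $\Pr(h\xi>1)=(1-h^{-p})_+\le p(\log h)_+$ and $\E[(h\xi)^{1/4}\mathbf 1\{h\xi\le1\}]\le4p$. By \eqref{plug}, $\mu(v_h)\ge3R_0-4R_0\,p(\log h)_+-Cp$. Since $v_h(s)/s$ is nondecreasing, Proposition \ref{pr-gauss}(i) gives $\E\,Q(\tau[v_h])\ge\mu(v_h)/3$, and \eqref{low} follows. \epf

\subsection{The Case of Small Order}

\begin{theorem}\label{th-gain}
Suppose that Assumptions {\rm\ref{a1}} and {\rm\ref{a2}} hold. There is a constant $C$, independent of $p$, such that the following hold for $0<p\le1/4$.
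\newline{\rm (i)} For $\delta_n=p^{-1/2}n^{-(p+1)/3}$, the limit in \eqref{main} exists and differs from $1-\frac23p\log(1/p)$ by at most $Cp$. In particular it is strictly less than one for all sufficiently small $p$.
\newline{\rm (ii)} If $b\ne0$, then every sequence $0<\delta_n\to0$ satisfies
\[
\liminf_{n\to\infty}\frac{\E[f(\bar\theta_n)-\vartheta]}{\E[f(\theta_n)-\vartheta]}\ge1-\frac23\,p\log\frac1p-Cp .
\]
\end{theorem}

\pf Part (i). This is case (B) with $h=\eta\,p^{-\gamma/2}$. By \eqref{regret} and Proposition \ref{pr-erm}, the limit is $R_p(h)/R_0$. Since $\eta\to1/S_*$ as $p\to0$, we have $\log h=\frac12\log(1/p)+O(1)$. So the bias term $\frac12(p\gamma h)^2B$ is $O(p)$. Also $\kappa_p=1+O(p)$, and therefore
\[
\kappa_ph^{-2p}=1-p\log(1/p)+O(p).
\]
The right sides of \eqref{up1} and \eqref{low} both equal $R_0\big(1-\frac23p\log(1/p)\big)+O(p)$.

Part (ii). Pass to a subsequence that attains the lower limit and along which $n^{1/3}h_n\to h\in[0,\infty]$. The ratio tends to one if $h=0$, and to infinity if $h=\infty$. Otherwise it tends to $R_p(h)/R_0$. Write $h=xp^{-1/2}$. By \eqref{low} and $\gamma\ge1/2$,
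\[
R_p(h)\ge R_0\Big(1-\frac23\,p\log\frac1p\Big)-Cp+p\Big(\frac{Bx^2}8-\frac43R_0(\log x)_+\Big).
\]
Since $B>0$, the last bracket is bounded below over $x>0$. \epf

The proof shows where the gain comes from. For small $p$, the kernel places mass of about $p\log h$ beyond the scale $n^{-1/3}$ on which the solution fluctuates. This reduces the noise in that proportion and leaves the curvature unchanged. The squared bias is only of order $p^2h^2$.

The constant in the upper bound of part (i) depends only on upper bounds for $A/R_0$, $B/R_0$, $|\log S_*|$ and $|\log\nu(\theta^*)|$. On any class of distributions where these four numbers are bounded, a single order and a single sequence $\delta_n$ therefore improve on ERM for every member.

\subsection{The Case of Fixed Order}

\begin{theorem}\label{th-rate}
Suppose that Assumptions {\rm\ref{a1}} and {\rm\ref{a2}} hold, and fix $p>0$.
\newline{\rm (i)} Some sequence $\delta_n\to0$ gives $\E[f(\bar\theta_n)-\vartheta]=o(n^{-2/3})$ if and only if $b=0$.
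\newline{\rm (ii)} If $b=0$, $p>1/2$, and $q'_{\pm1}(\cdot|z)$ are Lipschitz uniformly in $z$, then $\delta_n=n^{-(p+1)/5}$ gives $\bar\theta_n-\theta^*=O_p(n^{-2/5})$.
\newline{\rm (iii)} If $p>1/2$ and
\begin{equation}\label{crit}
27\,(p\gamma\kappa_p)^2A^2B<32\,R_0^3,
\end{equation}
then $R_p(h)<R_0$ for some $h>0$.
\end{theorem}

\pf Part (i). If $b\ne0$, every subsequential limit of $n^{2/3}\E[f(\bar\theta_n)-\vartheta]$ is infinite or of the form $R_p(h)>0$. If $b=0$, then $\theta_n^\circ-\theta^*=o(h_n)$, and this is $o(n^{-1/3})$ when $n^{1/3}h_n\to\infty$ slowly enough. By case (C) and uniform integrability, $n^{2/3}\E|\bar\theta_n-\theta_n^\circ|^2\to0$.

Part (ii). Here $h_n\asymp n^{-1/5}$. The fluctuation $(nh_n)^{-1/2}$ in case (C) and the bias bound $h_n^2$ in Proposition \ref{pr-pop} are both of order $n^{-2/5}$.

Part (iii). By \eqref{up2}, $R_p(h)\le\kappa_pA/(2h)+\frac12(p\gamma h)^2B$. The infimum of the right side over $h>0$ is $3\big((p\gamma\kappa_p)^2A^2B/32\big)^{1/3}$. \epf

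\begin{example}
{\rm Let $\mathcal Z=\R^m$, let the features be $N(0,\Omega)$ with $\Omega$ nonsingular, and use the norm $\|x\|^2=x^T\Omega^{-1}x$. Then $\nu(\theta)$ is the standard deviation of $U-\theta^TZ$, so $\nu S\equiv(2\pi)^{-1/2}$ and $b=0$. DRO of any order therefore improves the rate for every labeling mechanism allowed by our assumptions, whether or not the Bayes classifier is linear. A related benign property of spherically symmetric features was found in \cite{HW}.}
\end{example}

\begin{example}
{\rm Consider threshold classifiers, so that $m=1$ and $\mathcal Z=\{1\}$, and take $p=1$. Then $A=S_*/H$ and $B=b^2/H$. The variable $\tau[v_0]$ is $(4S_*/H^2)^{1/3}$ times a Chernoff variable, whose variance is $\sigma^2=0.2635\ldots$ \cite{GW}. Thus $R_0^3=2\sigma^6S_*^2/H$, and \eqref{crit} becomes $(b/H)^2<256\sigma^6/27$. This holds whenever $|b|/H\le0.41$.

For two Gaussian classes with a common variance, means $\mu_-<\mu_+$ and arbitrary proportions, $b/H=(\mu_++\mu_--2\theta^*)/(\mu_+-\mu_-)$. Ordinary 1-Wasserstein DRO, with a suitable radius of order $n^{-2/3}$, thus improves on ERM at first order whenever the Bayes threshold lies in the central $41\%$ of the interval between the means.}
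\end{example}

Condition \eqref{crit} is only sufficient. We do not know whether a fixed order, such as $p=1$, admits an improving radius for every distribution.

\end{document}
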